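\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf ADAPTIVE REGULARIZATION BY MINIMAL BLOCK ENERGY.}\\[2mm]
{\bf A corrected theorem and a short proof.}\\[4mm]
{\sc Abstract.}
\end{center}

Ostrovsky and Sirota state asymptotic bounds for an adaptive projection estimator of the solution of a noisy convolution equation. Their main theorem is false as printed. We give counterexamples and a short proof of a corrected theorem, assuming four moments of the noise as they do. The same proof gives the announced constant $1$ for a modified rule.

\section{Statement of the problem.}

A function $f$ of period $1$ is to be recovered from the observations
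\[
y(t_i)=g(t_i)+\sigma\epsilon_i,\qquad g=R*f,\qquad t_i=i/n,\quad i=1,\dots,n .
\]
The errors $\epsilon_1,\epsilon_2,\dots$ are independent, centered and of variance $1$. As in \cite{OS10}, the kernel $R$ and the level $\sigma>0$ are known, and $n\to\infty$.

The estimator $\hat f$ of \cite{OS10} cuts off the empirical Fourier series at the index $N$ for which the block $N<k\le 2N$ has least energy. In the notation of Sections 2 and 3, Theorem 1 of \cite{OS10} asserts that
\begin{equation}\label{claim}
\limsup_{n}\frac{V(\hat f)}{A^*}\le1,\qquad
\limsup_{n}\frac{\|\hat f-f\|^2}{\tau^*}\le\frac1{\min(1-\gamma_-,\Gamma_--1)}\quad\text{a.s.}
\end{equation}
{\it This statement is false, so we do not prove it as printed.} Section 5 exhibits four separate defects. The constant $1$ is too small, and $\gamma_-$ cannot stand in place of $\gamma_+$. One vanishing block of coefficients makes $\hat f$ inconsistent. Finally, the hypotheses do not control the error of sampling on a grid.

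\medskip
{\bf We prove a corrected theorem for $\hat f$ and, by the same argument, both bounds (\ref{claim}) for a rule with a longer block.}
\medskip

The argument in \cite{OS10} replaces the empirical coefficients by independent Gaussian variables and then refers to \cite{BO,O99,OS04}, which treat the case $R=\delta$. Of these three works we have consulted only \cite{OS04}. Its proof uses cumulant estimates, metric entropy and a maximal inequality requiring more than six moments. Here these are replaced by one moment bound and a union bound. We condition on the large errors, so that they become part of the bias. The only result quoted is Burkholder's martingale inequality.

The rule itself is the quasi-optimality criterion of Tikhonov and Glasko \cite{TG}. Bauer and Rei\ss\ \cite{BR} proved an oracle inequality for it, with an unspecified constant, for Gaussian noise and a Gaussian prior on $f$. The plan of approximating loss and criterion uniformly, and then comparing minimizers, is that of Shibata \cite{Sh}, Li \cite{Li}, and Polyak and Tsybakov \cite{PT}. Our modified rule is a windowed form of Mallows' unbiased risk estimate \cite{Ma}, whose asymptotic exactness in Gaussian inverse problems is shown in \cite{CGPT}. Truncation is a standard device, as is the repeated use of Rosenthal-type inequalities for quadratic forms; for the latter see \cite{Ch}.

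\section{Notation. Assumptions.}

\step{1.} Let $\phi_1=1$, $\phi_{2j}=\sqrt2\cos2\pi jt$, $\phi_{2j+1}=\sqrt2\sin2\pi jt$, and let $\|\cdot\|$ be the norm of $L_2[0,1]$. As in \cite{OS10}, the equation is diagonal in this basis:
\[
g=\sum_k c(k)\phi_k,\qquad f=\sum_k a_k\phi_k,\qquad a_k=w(k)c(k),
\]
with known $w(k)\neq0$. This is so when $w(2j+1)=w(2j)$ and $R=1/w(1)+2\sum_j\cos(2\pi jt)/w(2j)$. Put
\[
\hat a_k=\frac{w(k)}n\sum_{i=1}^n y(t_i)\phi_k(t_i),\qquad
f_N=\sum_{k\le N}\hat a_k\phi_k,\qquad L(N)=\|f_N-f\|^2 .
\]
The risk of an estimator $h$ is $V(h)=\E\|h-f\|^2$. Further, put
\[
\rho(N)=\sum_{k>N}a_k^2,\quad S(N)=\sum_{k\le N}w^2(k),\quad v(N)=\frac{\sigma^2S(N)}n,\quad A(N)=\rho(N)+v(N).
\]
Let $\gamma_-,\gamma_+$ be the lower and upper limits of $\rho(2N)/\rho(N)$, and $\Gamma_-,\Gamma_+$ those of $S(2N)/S(N)$.

\step{2.} {\sc We assume throughout} conditions (4), (14a), (5a), (11a) of \cite{OS10}:
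\begin{equation}\label{basic}
|w(k)|\asymp k^\theta\ \ (\theta\ge0),\quad f\in L_2,\quad 0<\gamma_-\le\gamma_+<1,\quad \sup_i\E\epsilon_i^4<\infty .
\end{equation}
They imply $S(N)\asymp S(2N)-S(N)\asymp N^{2\theta+1}$, so that $1<\Gamma_-\le\Gamma_+<\infty$. For Theorem 2 only, we add conditions (5b), (6b) of \cite{OS10}:
\begin{equation}\label{lim}
\gamma_-=\gamma_+=\gamma,\qquad \Gamma_-=\Gamma_+=\Gamma .
\end{equation}
All minima over $N$ are taken over $1\le N\le N^+$, where
\[
N^+=\big\lfloor (n/\log(n+8))^{1/\max(1,2\theta)}\big\rfloor .
\]
Ties are resolved by the smallest index. Let $A^*=A(N_0)=\min_N A(N)$.

\step{3.} {\sc Two further conditions} are absent from \cite{OS10}. The first says that no block vanishes:
\begin{equation}\label{block}
\rho(2N)<\rho(N)\quad\text{for every }N\ge1 .
\end{equation}
The second says that the sampling bias is negligible:
\begin{equation}\label{samp}
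D_n:=\sum_{k\le n/2}(\E\hat a_k-a_k)^2=o(A^*).
\end{equation}
Neither can be dropped from Theorem 1 (Examples 3 and 4). The second is usually automatic.

\step{Proposition.} {\it If $g$ is continuous and $\gamma_+<2^{2\theta-1}$, then (\ref{samp}) holds.}
\medskip

The inequality always holds for $\theta\ge1/2$. For $\theta>1/2$ we have $R\in L_2$, so $g$ is also continuous. For $\theta=0$ the inequality is the smoothness assumption made in \cite{OS04}.

\section{Main results. Construction of the estimators.}

The two criteria of \cite{OS10}, with $\sigma$ known, are
\[
\tau(N)=\sum_{N<k\le2N}\hat a_k^2,\qquad \tau_1(N)=\tau(N)+(2-\gamma(n)-\Gamma)\,v(N).
\]
Here
\[
\gamma(n)=\frac{\tau(4G)-2\tau(2G)}{\tau(2G)-2\tau(G)},\qquad G=\lfloor e^{\sqrt{\log n}}\rfloor,
\]
and $\gamma(n)=0$ if the denominator vanishes. We add a third criterion:
\[
\tau_2(N)=\sum_{N<k\le K_nN}\Big(\hat a_k^2-\frac{\sigma^2w^2(k)}n\Big)+v(N),\qquad K_n=\lfloor\tfrac12\log n\rfloor .
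\]
Let $\tau^*,\tau_1^*,\tau_2^*$ be their minima. Let $\hat f,\tilde f,\check f$ be the estimators $f_N$ taken at the respective minimizers.

\step{Theorem 1.} {\it Assume (\ref{basic}), (\ref{block}), (\ref{samp}). Put $U_-=\min(1-\gamma_+,\Gamma_--1)$ and $U_+=\max(1-\gamma_-,\Gamma_+-1)$. Then}
\[
\limsup_n\frac{V(\hat f)}{A^*}\le\frac{U_+}{U_-},\qquad
\limsup_n\frac{\|\hat f-f\|^2}{\tau^*}\le\frac1{U_-}\quad\text{a.s.}
\]

\step{Remark 1.} Under (\ref{lim}) the second bound is exactly the printed one. For $w\equiv1$ the first constant is $1/(1-\gamma_+)$, the value that appears in step A.2 of the proof in \cite{OS10}.

\step{Theorem 2.} {\it Assume (\ref{basic})--(\ref{samp}). Then}
\[
\frac{V(\tilde f)}{A^*}\to1,\qquad \frac{\|\tilde f-f\|^2}{\tau_1^*}\to\frac1{1-\gamma}\quad\text{a.s.}
\]

\step{Remark 2.} The first limit gives assertion (24a) of Theorem 2 in \cite{OS10}. The second refutes its assertion (24b), which bounds this ratio by $1$.

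\step{Theorem 3.} {\it Assume only (\ref{basic}) and (\ref{samp}). Then}
\[
\frac{V(\check f)}{A^*}\to1,\qquad \frac{\|\check f-f\|^2}{\tau_2^*}\to1\quad\text{a.s.}
\]

\step{Remark 3.} Thus $\check f$ and $\tau_2^*$ satisfy both bounds (\ref{claim}). For $\theta>1/2$ this requires nothing beyond the hypotheses of \cite{OS10}.

\section{Proofs.}

Below, $n$ is large, and $C,\kappa$ denote positive constants, independent of $n$ and $N$, that may change from line to line. We write $\|Y\|_p=(\E|Y|^p)^{1/p}$ and $|x|_I^2=\sum_{k\in I}x_k^2$. The functions $\phi_k$, $k\le n/2$, are orthonormal for the product $\langle\phi,\psi\rangle_n=n^{-1}\sum_i\phi(t_i)\psi(t_i)$.

\step{A. A moment bound.}

\step{Lemma.} {\it Let $\eta_1,\dots,\eta_n$ be independent and centered, with $|\eta_i|\le2n^{1/3}$ and $\E\eta_i^2\le2$. Let $n^{-1/12}\le\lambda\le1$. Let $b,u_1,\dots,u_n$ be vectors of a Euclidean space such that
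\[
|b|\le1,\qquad |u_i|^2\le1/n,\qquad \sum_i\langle x,u_i\rangle^2\le\lambda^2|x|^2\quad\text{for all }x .
\]
Then $Q=|b+\sum_i\eta_iu_i|^2$ satisfies $\|Q-\E Q\|_p\le C_p\lambda$ for every $p\ge12$.}

\step{Proof.} Burkholder's inequality \cite[Theorem 21.1]{Bu} states that, for martingale differences $d_i$ with respect to a filtration $(\mathcal G_i)$ and for $p\ge2$,
\[
\Big\|\sum d_i\Big\|_p\le C_p\Big(\Big\|\sum\E(d_i^2\mid\mathcal G_{i-1})\Big\|_{p/2}^{1/2}+\big\|\max_i|d_i|\big\|_p\Big).
\]
Take $d_i=\xi_iY_i$, where $Y_i$ depends on $\eta_1,\dots,\eta_{i-1}$, and $\xi_i$ is either $\eta_i$ or $n^{-1/3}(\eta_i^2-\E\eta_i^2)$. Then $|\xi_i|\le4n^{1/3}$ and $\E\xi_i^2\le8$. Since $n^{1/3+1/p}\le\lambda\sqrt n$, we get
\begin{equation}\label{BR}
\Big\|\sum\xi_iY_i\Big\|_p\le C_p\Big(\sum\|Y_i\|_p^2\Big)^{1/2}+C_p\lambda\sqrt n\,\max_i\|Y_i\|_p .
\end{equation}
Now expand
\[
Q-\E Q=2\sum_i\eta_iZ_i+\sum_i(\eta_i^2-\E\eta_i^2)|u_i|^2,\qquad
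Z_i=\langle b,u_i\rangle+\sum_{j<i}\eta_j\langle u_j,u_i\rangle .
\]
We use (\ref{BR}) three times. With the constants $Y_j=\langle u_j,u_i\rangle$ it gives $\|Z_i\|_p\le|\langle b,u_i\rangle|+C_p\lambda/\sqrt n$. Hence $\sum\|Z_i\|_p^2\le C_p\lambda^2$ and $\|Z_i\|_p\le C_p/\sqrt n$, so with $Y_i=Z_i$ it bounds the first sum by $C_p\lambda$. With $Y_i=n^{1/3}|u_i|^2\le n^{-2/3}$ it bounds the second sum by $C_pn^{-1/6}\le C_p\lambda$. \hfill$\square$

\step{B. Uniform estimates.} This part uses only (\ref{basic}) and (\ref{samp}). Let $K=2$ or $K=K_n$, so that $KN^+\le n/2$.

\step{1. Deterministic bounds.} Fix $r\in(\gamma_+,1)$. By (\ref{basic}) and the monotonicity of $\rho$, there is $\alpha\ge2$ such that
\begin{equation}\label{rho}
\rho(2^jN)\le Cr^j\rho(N),\qquad \rho(N)\ge\kappa N^{-\alpha}\qquad(j\ge0,\ N\ge1).
\end{equation}
Put $\beta=1/(2\theta+1+\alpha)\le1/3$ and
\[
B(N)=v(N)+A^*\le2A(N)\qquad(N\le N^+).
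\]
Bounding $A(N)$ below by $\rho(N)$ for $N\le n^\beta$, and by $v(N)$ otherwise, gives $A^*\ge\kappa n^{(2\theta+1)\beta-1}$. Hence $B(N)\ge\kappa\max(N,n^\beta)^{2\theta+1}/n$. Therefore
\begin{equation}\label{det}
N^{2\theta}/n\le Cn^{-\beta}B(N),\qquad \kappa n^{\beta-1}\le A^*\le Cn^{-\kappa}.
\end{equation}
The upper bound on $A^*$ comes from (\ref{rho}) and the choice $N=\lfloor n^{1/(4\theta+2)}\rfloor$.

\step{2. Large errors as bias.} Call $\epsilon_i$ {\it large} if $|\epsilon_i|>n^{1/3}$. Let $\F$ be generated by the variables $\epsilon_i\mathbf 1\{|\epsilon_i|>n^{1/3}\}$, $i\le n$, and let $H$ be the sum of their absolute values. For $j=1,\dots,4$, the $j$-th absolute moments of these variables add up to at most $Cn^{(j-1)/3}$. Expanding the fourth power gives $\E H^4\le Cn$. Moreover $\sum_i\Prob(|\epsilon_i|>i^{1/3})<\infty$, so almost surely $H=0$ for all large $n$.

Given $\F$, the errors are still independent. The large ones are constants, and the others have mean $O(1/n)$ and variance $1+O(n^{-2/3})$. So $\eta_i=\epsilon_i-\E(\epsilon_i\mid\F)$ satisfy the hypotheses of the Lemma conditionally on $\F$. Write
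\[
\hat a=a+e+z,\qquad e=\E(\hat a\mid\F)-a,\qquad z_k=\frac{\sigma w(k)}n\sum_i\eta_i\phi_k(t_i).
\]
Since $\sum_i|\E(\epsilon_i\mid\F)|\le H+C$ and $|\phi_k|\le\sqrt2$, we have for all $N\le N^+$
\begin{equation}\label{e}
|e|^2_{[1,KN]}\le2D_n+Cn^{-1}(1+H)^2v(KN)\le XB(N),
\end{equation}
where $X=2D_n/A^*+CK^{2\theta+1}(1+H)^2/n$. By (\ref{samp}) and the two facts about $H$,
\[
X\to0\ \text{ a.s.},\qquad \E X^2\to0 .
\]

\step{3. Concentration.} For $N\le N^+$, take either $I=[1,N]$ and $b=e$, or $I=(N,KN]$ and $b=a+e$. Put
\[
v_I=\frac{\sigma^2}n\sum_{k\in I}w^2(k),\qquad \Lambda^2=|b|_I^2+2v_I+B(N),\qquad
u_i=\Big(\frac{\sigma w(k)\phi_k(t_i)}{n\Lambda}\Big)_{k\in I}.
\]
These quantities are $\F$-measurable, and $|u_i|^2\le1/n$. Orthonormality and (\ref{det}) give $\sum_i|u_i|^2=v_I/\Lambda^2$ and
\[
\sum_i\langle x,u_i\rangle^2=\frac{\sigma^2}{n\Lambda^2}\sum_{k\in I}w^2(k)x_k^2\le CK^{2\theta}n^{-\beta}|x|^2\le n^{-\beta/2}|x|^2 .
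\]
Apply the Lemma, conditionally on $\F$, to $Q=|b+z|_I^2/\Lambda^2$ with $\lambda=n^{-\beta/4}$ and $p=32/\beta$. By Markov's inequality, $|Q-\E(Q\mid\F)|\le n^{-\beta/8}$ outside an event of probability $Cn^{-4}$.

Let $\Omega_n$ be the event that this holds for all $2N^+\le n$ pairs $(I,b)$ and that $H\le n^{1-\beta/4}$. Since $\E H^4\le Cn$,
\begin{equation}\label{bad}
\Prob(\Omega_n^c)\le Cn^{\beta-3}.
\end{equation}
On $\Omega_n$ at most $n^{2/3}$ errors are large, so
\[
\E(Q\mid\F)=\frac{|b|_I^2}{\Lambda^2}+\sum_i\E(\eta_i^2\mid\F)|u_i|^2=\frac{|b|_I^2+v_I}{\Lambda^2}+O(n^{-1/3}).
\]
Thus $|b+z|_I^2$ differs from $|b|_I^2+v_I$ by at most $\delta_n(|b|_I^2+B(N))$, where $\delta_n=CK^{2\theta+1}n^{-\beta/8}\to0$. Put $\pi(N)=|a+e|^2_{(N,KN]}$. We have shown that on $\Omega_n$, for all $N\le N^+$,
\begin{gather}
|L(N)-A(N)|\le(2X+\delta_n)B(N),\label{loss}\\
\Big|\,|\hat a|^2_{(N,KN]}-\pi(N)-v(KN)+v(N)\Big|\le\delta_n\big(\pi(N)+B(N)\big).\label{energy}
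\end{gather}

\step{C. Theorems 1, 2 and 3.}

\step{1. A common form.} Each criterion can be written as
\[
J(N)=|\hat a|^2_{(N,KN]}-v(KN)+v(N)+q(N).
\]
The table gives $K$ and $q$, and defines two constants $\ell_\pm$.
\[
\begin{array}{c|c|c|c}
J&K&q(N)&\ell_\pm\\ \hline
\tau&2&v(2N)-v(N)&U_\pm\\
\tau_1&2&v(2N)+(1-\gamma(n)-\Gamma)v(N)&1-\gamma\\
\tau_2&K_n&v(N)&1
\end{array}
\]
Under (\ref{lim}) we have $\gamma(n)\to\gamma$ uniformly on $\Omega_n$. Indeed, for $N\in\{G,2G,4G\}$ we have $\rho(N)\ge n^{-o(1)}$ and $v(2N)\le n^{-1+o(1)}$. By (\ref{det}) and the first inequality in (\ref{e}), both $B(N)$ and $|e|^2_{[1,2N]}$ are $O(n^{-\kappa})$ on $\Omega_n$. So (\ref{energy}) gives $\tau(N)\sim(1-\gamma)\rho(N)$, and $\gamma(n)\to(\gamma^2-2\gamma)/(\gamma-2)=\gamma$.

In all three cases it follows that, uniformly on $\Omega_n$ and in $N\le N^+$,
\begin{gather}
J(N)=\pi(N)+q(N)+o\big(\pi(N)+B(N)\big),\label{J}\\
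\ell_-v(N)-o(B(N))\le q(N)\le\ell_+v(N)+o(B(N)).\label{q}
\end{gather}
The first relation is (\ref{energy}). The second follows from the definition of $\Gamma_\pm$ for large $N$, and from $v(2N)=O(1/n)=o(A^*)$ for bounded $N$. Also, by the definition of $\gamma_\pm$, or by (\ref{rho}) when $K=K_n$,
\begin{equation}\label{ratio}
\ell_--o(1)\le\frac{\rho(N)-\rho(KN)}{\rho(N)}\le\ell_++o(1)\qquad(N,n\to\infty).
\end{equation}
This ratio is at least $\kappa$ for {\it all} $N\ge1$. For $K=K_n$ this follows from (\ref{rho}). For $K=2$ it follows from (\ref{block}), which is used nowhere else.

\step{2. A crude bound.} Let $M$ minimize $J$. By (\ref{J}) and (\ref{q}), on $\Omega_n$ we have $J(N)+A^*\asymp\pi(N)+B(N)$. So $J(M)\le J(N_0)$ and (\ref{e}) give
\[
\pi(M)+B(M)\le C\big(\pi(N_0)+B(N_0)\big)\le C(1+X)A^* .
\]
Moreover $\kappa\rho(M)\le|a|^2_{(M,KM]}\le2\pi(M)+2XB(M)$. With (\ref{loss}) this yields
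\begin{equation}\label{dom}
L(M)\le C(1+X)^2A^*\quad\text{on }\Omega_n .
\end{equation}

\step{3. The almost sure assertions.} Almost surely, $X\to0$ and, by (\ref{bad}), $\Omega_n$ occurs for all large $n$. By (\ref{e}), $\pi(N)=\rho(N)-\rho(KN)+O(\sqrt X+X)A(N)$. Hence (\ref{loss}) and (\ref{J}) become, uniformly in $N\le N^+$,
\begin{equation}\label{as}
L(N)\sim A(N),\qquad J(N)=\rho(N)-\rho(KN)+q(N)+o(A(N)).
\end{equation}
By (\ref{dom}), $\rho(M)\le L(M)\to0$, so $M\to\infty$. Likewise $N_0\to\infty$. Therefore (\ref{q}), (\ref{ratio}) and (\ref{as}) give
\begin{equation}\label{chain}
(\ell_--o(1))L(M)\le J(M)\le J(N_0)\le(\ell_++o(1))A^*\le(\ell_++o(1))L(M).
\end{equation}
This contains the almost sure assertions of all three theorems. It also shows that all limit points of $L(M)/A^*$ lie in $[1,\ell_+/\ell_-]$.

\step{4. The risk.} By (\ref{dom}), the variables $L(M)\mathbf 1_{\Omega_n}/A^*$ are dominated by $C(1+X)^2$, which converges almost surely and in $L_1$. By Fatou's lemma, all limit points of their expectations also lie in $[1,\ell_+/\ell_-]$.

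It remains to treat $\Omega_n^c$. Bessel's inequality and $(N^+)^{2\theta}\le n$ give
\[
L(M)\le\rho(1)+2D_n+C(N^+)^{2\theta}n^{-1}\sum_i\epsilon_i^2\le C\Big(1+\sum_i\epsilon_i^2\Big).
\]
The last sum has mean $n$ and variance at most $Cn$. By the Cauchy--Schwarz inequality, (\ref{bad}) and (\ref{det}),
\[
\E\,L(M)\mathbf 1_{\Omega_n^c}\le Cn\Prob(\Omega_n^c)+C\sqrt{n\Prob(\Omega_n^c)}\le Cn^{\beta/2-1}=o(A^*).
\]
Theorems 1, 2 and 3 are proved. \hfill$\square$

\step{D. The Proposition.} Let $m=\lfloor n/2\rfloor$, and take $r<2^{2\theta-1}$ in (\ref{rho}). Put $\psi_j=\sum_{2^jm<k\le2^{j+1}m}c(k)\phi_k$ for $j\ge0$. Then
\[
\|\psi_j\|^2\le C(2^jn)^{-2\theta}r^j\rho(m).
\]
The polynomial $\psi_j$ has at most $2^{j+1}$ complex frequencies in each residue class modulo $n$. By the Cauchy--Schwarz inequality,
\[
\langle\psi_j,\psi_j\rangle_n\le2^{j+1}\|\psi_j\|^2,\qquad \sup|\psi_j|^2\le2^{j+1}n\|\psi_j\|^2 .
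\]
As $2^{1-2\theta}r<1$, the series $\psi=\sum_j\psi_j$ converges uniformly, and $\langle\psi,\psi\rangle_n\le Cn^{-2\theta}\rho(m)$. Since $g$ is continuous, $g=\sum_{k\le m}c(k)\phi_k+\psi$ at every point. Hence $\E\hat a_k-a_k=w(k)\langle\psi,\phi_k\rangle_n$ for $k\le m$, and Bessel's inequality gives $D_n\le C\rho(m)$. Finally $m/N^+\to\infty$, so $\rho(m)=o(\rho(N^+))$ by (\ref{rho}), while $\rho(N^+)\le A^*$. \hfill$\square$

\section{Concluding remarks. Examples.}

In the examples, $\sigma=1$ and the errors are standard Gaussian. In Examples 1 and 2, condition (\ref{block}) is evident and (\ref{samp}) follows from the Proposition.

\step{Example 1. The constant $1$ fails.} Let $w(1)=1$ and $w(2j)=w(2j+1)=2j$, that is, $R(t)=1-\log(2\sin\pi t)$. Let $a_k=k^{-2}$. Then $\rho(N)\sim N^{-3}/3$ and $S(N)\sim N^3/3$, so $\gamma=1/8$ and $\Gamma=8$. The stronger conditions (7), (11b), (14b) of \cite{OS10} hold as well. Put $x=N^3/\sqrt n$. By (\ref{as}), almost surely, as $n\to\infty$ and $N\to\infty$ with $N\le N^+$,
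\[
L(N)\sim A(N)\sim\frac{x^{-1}+x}{3\sqrt n},\qquad \tau(N)\sim\frac78\cdot\frac{x^{-1}+8x}{3\sqrt n}.
\]
Every $x>0$ is approached by admissible $N$, and $M,N_0\to\infty$. So $x\to1$ at $N_0$, whereas $x\to8^{-1/2}$ at $M$. By Fatou's lemma,
\[
\liminf_n\frac{V(\hat f)}{A^*}\ge\frac{8^{1/2}+8^{-1/2}}2>1.59 .
\]
This exceeds both $1$ and $1/(1-\gamma)=8/7$.

\step{Example 2. The constant with $\gamma_-$ fails.} Let $R=\delta$, so that $w\equiv1$. Put $r_0=1$, and $r_{j+1}=r_j/4$ for even $j$, $r_{j+1}=r_j/16$ for odd $j$. Let $a_k^2=r_{j-1}-r_j$ for $k=2^j$, $j\ge1$, and $a_k=0$ otherwise. Then $\rho(N)=r_j$ for $2^j\le N<2^{j+1}$, so $\gamma_-=1/16$, $\gamma_+=1/4$ and $\Gamma_-=2$.

For even $j$ and $n=16^j$ we have $v(2^j)=r_j$ and $A^*=2r_j$. By (\ref{as}), $\tau^*\le\tau(2^j)\sim\frac74r_j$. Hence $\limsup\|\hat f-f\|^2/\tau^*\ge8/7$ almost surely, while (\ref{claim}) asserts the bound $16/15$.

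\step{Example 3. Condition (\ref{block}) is necessary.} Assume (\ref{basic}) and (\ref{samp}), and let $\rho(2N_1)=\rho(N_1)$ for some $N_1$. For instance, put $a_2=0$ in Example 1 and take $N_1=1$. Then $\pi(N_1)\le XB(N_1)$, so (\ref{J}) gives $\tau(N_1)=o(A^*)$ almost surely. Relations (\ref{q}), (\ref{ratio}) and (\ref{as}) do not use (\ref{block}). They give $\tau(N)\ge\kappa A^*$ for all $N$ between some fixed $N_2$ and $N^+$. So eventually $M<N_2$ and $\|\hat f-f\|^2\ge\rho(N_2)>0$. Under (\ref{lim}) the same argument applies to $\tilde f$.

\step{Example 4. Condition (\ref{samp}) cannot be dropped.} Let $R=\delta$ and $f=\sum_kk^{-2}\phi_k+h$. Here $h(i/p)=1/\log p$ for every prime $p$ and $0<i<p$, and $h=0$ at all other points of $[0,1]$. The function $h$ is Riemann integrable and has zero Fourier coefficients, so the hypotheses of \cite{OS10} hold.

Without $h$, (\ref{chain}) gives $\tau^*=O(A^*)$ and $(\hat a_1-a_1)^2=O(A^*)$ almost surely. For prime $n$, adding $h$ changes $\hat a_1$ by $(1-1/n)/\log n$ and each other $\hat a_k$, $k\le n/2$, by $O(1/n)$. So along the primes $\tau^*$ remains $O(A^*)=O(n^{-\kappa})$, while $L(N)\ge(1-o(1))/\log^2n$ for every $N$. Both ratios in (\ref{claim}) are unbounded.

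\end{document}
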